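# How Many Moments Can Replace Calibration under Label Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label shift adaptation with an uncalibrated classifier. Moment-matching estimators such as BBSE and ELSA are regarded as calibration-free, but their guarantees assume that a certain matrix has full rank. We ask when this assumption holds automatically, and how many fixed moments of the scores are needed to make it hold. With two classes, ELSA's single moment handles every continuous injective miscalibration. With $k\ge3$ classes, ELSA handles exactly the projective ones, and no finite set of Borel moment functions handles an unknown softmax temperature. Almost every list of $L$ candidate temperatures requires exactly $(k-1)L$ moments, whereas $L$ equally spaced inverse temperatures require only $L^{1-1/k+o(1)}$. The lower bounds rest on a rigidity theorem: if some moment functions always identify the shift, then the calibrated probabilities are locally algebraic functions of them, outside a meager set.

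## 1 Introduction

### 1.1 Background

Under label shift, class proportions change between a labeled source domain and an unlabeled target domain, while each class keeps its feature distribution. The change is usually estimated from the scores of a trained classifier. Neural network scores are often miscalibrated, and a wrong softmax temperature is the standard model for this defect (Guo et al., 2017).

Tian, Zhang and Zhao (2023) introduced a general moment-matching framework and, within it, the ELSA estimator. In their experiments ELSA changes little under temperature scaling and its variants, and they conclude that it does not need calibration. This suggests a question about the whole framework. Suppose that the only defect of the classifier is its temperature. Can moments chosen in advance recover the shift whenever the calibrated classifier can, and if so, how many are needed?

### 1.2 Problem Settings and Preparations

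Let $y\in\{1,\dots,k\}$ be the label. The classifier's score vector $z$ lies in the open probability simplex $\Delta$. We describe the source by the law $\mu$ of $z$ and the *calibration map*
$$c:\Delta\to\Delta,\qquad c_j(z)=p_s(y=j\mid z).$$
Throughout, $c$ is continuous and injective. A classifier that needs temperature $T=1/\beta>0$ has the calibration map
$$c_\beta(z)=(z_1^\beta,\dots,z_k^\beta)\Big/\sum_j z_j^\beta .$$

We write $\mathbb E$ for expectation under $\mu$, so the source proportions are $p=\mathbb E\,c$. The importance weights $\omega_{0,j}=p_t(y=j)/p_j$ satisfy $p^\top\omega_0=1$, and the target law of $z$ is $(\omega_0^\top c)\,d\mu$. We call $\mu$ *informative* if $\mathbb E(cc^\top)$ is nonsingular. This says that distinct weights give distinct target laws.

Given $h:\Delta\to\mathbb R^r$, put $\phi=(1,h)$. Moment matching equates the weighted source mean of $\phi$ with its target mean. At the population level it solves
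$$\mathbb E(\phi c^\top)(\omega-\omega_0)=0. \tag{1}$$
The solution is unique exactly when $\mathbb E(\phi c^\top)$ has rank $k$.

### 1.3 Related Work and Existing Methods

The guarantees for BBSE (Lipton et al., 2018), ELSA (Tian et al., 2023) and distribution feature matching (Dussap et al., 2023) assume this rank condition. Chow (2022) finds the variance-optimal moment function, which depends on the true posterior. Kernel mean matching (Zhang et al., 2013) avoids the issue by using infinitely many moments. For nonlinear conditional moment models, Domínguez and Lobato (2004) showed that finitely many moments can lose identification.

The closest result is Proposition 1 of Garg et al. (2020). It shows that, for a calibrated classifier, the soft confusion matrix is invertible whenever the source is informative. We know of no earlier result that determines which miscalibrations keep this property, or that bounds the number of moments needed to restore it. Counting linearly independent calibration maps does not answer the question. The maps $c_\beta$ span an infinite-dimensional space already for $k=2$, where one moment suffices.

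Our lower bounds build on Timorin (2011). He studied smooth maps of a planar domain that take lines into hyperplanes, and showed that in the nondegenerate case the hyperplane depends rationally on the line. We prove a version for Borel maps in every dimension. We then use initial forms from tropical geometry (Maclagan and Sturmfels, 2015) and the Wronskian method of Brownawell and Masser (1986). Our construction for progressions is of a type familiar from Kakeya pattern problems (Cowen-Breen et al., 2020).

### 1.4 Contributions and Outlines

1. We characterize the calibration maps under which ELSA's rank condition always holds. We also show that it can fail for an almost perfect classifier on which BBSE is well conditioned.
2. We prove that a transcendence degree bounds the number of necessary moments from below. No smoothness of the moment functions is assumed.
3. We find this number exactly for almost every finite set of temperatures, and find its exponent for equally spaced inverse temperatures. For $k\ge3$, it is infinite for every infinite set of temperatures.

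Section 2 sets up the framework and treats ELSA. Section 3 counts moments, Section 4 gives examples, and Section 5 discusses what remains open. The longer proofs are in the appendix.

## 2 Calibration-Free Moment-Matching Framework

### 2.1 Safe Moment Functions

**Definition 2.1.** A Borel map $h:\Delta\to\mathbb R^r$ is *safe* for $c$ if $\mathbb E(\phi c^\top)$ has rank $k$ for every informative $\mu$ under which $h$ is integrable. For a family $\mathcal C$ of calibration maps, $\nu(\mathcal C)$ is the least $r$ for which one $h$ is safe for all $c\in\mathcal C$, or $\infty$ if there is none. We write $\nu(B)$ when $\mathcal C=\{c_\beta:\beta\in B\}$.

**Lemma 2.2.** *Suppose that for every nonzero $a\in\mathbb R^k$ there is a $v$ with $\operatorname{sign}(v^\top\phi)=\operatorname{sign}(a^\top c)$ on $\Delta$. Then $h$ is safe for $c$.*

Indeed, $v^\top\mathbb E(\phi c^\top)a>0$ for informative $\mu$. In particular, a known $c$ needs only the $k-1$ moments $c_1,\dots,c_{k-1}$. The lemma also links $\nu$ to embeddings of concept classes in halfspaces (Ben-David et al., 2002).

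### 2.2 When ELSA Is Safe

Let $\pi\in(0,1)$ be the fraction of the data drawn from the source. ELSA uses
$$h_\omega(z)=\frac{(z_1-z_k,\dots,z_{k-1}-z_k)}{\gamma^\top z},\qquad \gamma_j=\frac{\omega_j^2}{\pi}+\frac{\omega_j}{1-\pi}.$$
The coordinates of $(1,h_\omega)$ span the same space as those of $z/\gamma^\top z$. Hence ELSA's population equation is
$$M(\omega)(\omega-\omega_0)=0,\qquad M(\omega)=\mathbb E\left(\frac{zc^\top}{\gamma^\top z}\right). \tag{2}$$
The nonsingularity assumption in Theorem 3.2 of Tian et al. (2023) amounts to the invertibility of $M(\omega_0)$. The function $h_{\mathbf 1}$ gives BBSE-soft.

**Theorem 2.3.** *Let $\omega$ have positive entries.*

1. *If $k=2$, then $h_\omega$ is safe for every $c$.*
2. *If $k\ge3$, then $h_\omega$ is safe for $c$ if and only if $c(z)=Az/\mathbf 1^\top Az$ for an invertible matrix $A$. For every other $c$, including $c_\beta$ with $\beta\ne1$, a single informative source makes $M(\omega)$ singular for all $\omega$.*

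ELSA's denominator also creates failures that BBSE does not have.

**Theorem 2.4.** *Let $k\ge4$, $\beta\ne1$ and $\varepsilon>0$. There is an informative source with calibration map $c_\beta$ whose soft confusion matrix satisfies $\|\mathbb E(zc^\top)-I/k\|<\varepsilon$, but for which $M(\omega^*)$ is singular at some positive $\omega^*$ with $p^\top\omega^*=1$. Moreover, $\omega^*$ solves (2) for a whole segment of true weights $\omega_0$.*

## 3 The Number of Moments

ELSA uses only $k-1$ moments, so one may hope to repair it by adding more. We now determine the cost of doing so.

### 3.1 The Constructions

For a finite set $\Theta\subset\mathbb R^k$, write $z^\theta=\prod_jz_j^{\theta_j}$ and consider
$$z^\theta\Big/\sum_{\theta'\in\Theta}z^{\theta'},\qquad \theta\in\Theta.$$
These bounded functions sum to one, so they count as $|\Theta|-1$ moments. By Lemma 2.2, they are safe for $c_\beta$ whenever $\Theta$ contains a translate of $\beta\{e_1,\dots,e_k\}$.

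Let $|B|=L$. Taking $\Theta=\{\beta(e_j-e_k):\beta\in B,\ j\le k\}$ gives
$$\nu(B)\le(k-1)L. \tag{3}$$

Equally spaced values can share moments. Let $B=\{\beta_0+l\delta:0\le l<L\}$ and $n=\lceil L^{1/k}\rceil$. Expanding $l$ in base $n$ writes each $\beta\in B$ as $u_1+\dots+u_k$, where
$$u_1\in\beta_0+\delta\{0,\dots,n-1\},\qquad u_j\in\delta n^{j-1}\{0,\dots,n-1\}\quad(j\ge2).$$
Let $\Theta$ consist of the vectors $\beta e_j-u$. Such a vector has coordinate sum zero, so it is determined by $j$ and $(u_i)_{i\ne j}$. Therefore
$$\nu(B)+1\le k\lceil L^{1/k}\rceil^{k-1}. \tag{4}$$
Both constructions remain safe under class-wise logit biases, which only rescale the entries of $a$ in Lemma 2.2.

### 3.2 Theoretical Results

We say that a property holds *generically* if it holds outside a meager set.

**Theorem 3.1.** *Let $k\ge3$ and let $h$ be safe for $c$. For every nonempty open $O\subset\Delta$, there are a nonempty open $O'\subset O$ and a homogeneous polynomial map $P:\mathbb R^k\to\mathbb R^{r+1}$ with the following property. For generic $z\in O'$, the polynomial $a\mapsto P(a)^\top\phi(z)$ is nonzero and divisible by $a^\top c(z)$.*

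*Consequently, every family $\mathcal C$ of real-analytic calibration maps satisfies*
$$\nu(\mathcal C)\ge\operatorname{trdeg}_{\mathbb R}\mathbb R(c_j:c\in\mathcal C,\ j\le k).$$

The right side is the largest number of algebraically independent coordinate functions in the family. For temperatures we obtain our main result.

**Theorem 3.2.** *Let $k\ge3$. Let $B\subset(0,\infty)$ have $L$ elements, and let $\rho$ be the dimension of its span over $\mathbb Q$.*

1. *(Typical temperatures.) We have $\nu(B)\ge(k-1)\rho$. Hence $\nu(B)=(k-1)L$ whenever $B$ is rationally independent, and so for Lebesgue-almost every $B$.*
2. *(All temperatures.) We have $\binom{\nu(B)}2\ge L$. Hence no finite set of moments is safe for infinitely many temperatures.*
3. *(Progressions.) For fixed $k$, uniformly over arithmetic progressions, $\nu(B)=L^{1-1/k+o(1)}$. For any $B$ in which no two elements have a rational ratio, $\nu(B)+1\ge(L/k!)^{1-1/k}$. Progressions with $\beta_0/\delta$ irrational attain this order.*
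4. *(Known source proportions.) Let $k\ge4$ and fix $p\in\Delta$. Even if safety is required only for sources with $\mathbb E\,c=p$, at least $(k-2)\rho$ moments are needed.*

**Remark 3.3.** Letting $h$ depend on $\omega$, as ELSA does, cannot secure the rank condition with fewer moments. The value $\omega_0=\mathbf 1$ is possible for every source, so the bounds apply to the function used there. For $k\ge4$, part 4 shows that an interval of temperatures needs infinitely many moments even for balanced sources.

Finitely many moments do suffice if the source is informative by a known margin.

**Proposition 3.4.** *Let $I\subset(0,\infty)$ be a compact interval and $0<\sigma<1/2$. There are $O_{k,I}(\log(1/\sigma))$ bounded moments for which $\mathbb E(\phi c_\beta^\top)$ has rank $k$ whenever $\beta\in I$ and $\lambda_{\min}\{\mathbb E(c_\beta c_\beta^\top)\}\ge\sigma^2$.*

## 4 Worked Examples

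### 4.1 ELSA Can *Fail* at Temperature Two

Take $k=3$ and the following source, whose calibration map is $c_{1/2}$.

| score $z$ | $p_s(z,y=1)$ | $p_s(z,y=2)$ | $p_s(z,y=3)$ |
|---|---|---|---|
| $(1,49,25)/75$ | $1/32$ | $7/32$ | $5/32$ |
| $(25,25,25)/75$ | $2/32$ | $2/32$ | $2/32$ |
| $(49,1,25)/75$ | $7/32$ | $1/32$ | $5/32$ |

The probability table is invertible, so the source is informative. However, the three scores are collinear. When there is no shift, every nonnegative $\omega=\mathbf 1+t(-3,-3,5)$ solves (2), including $(0.4,0.4,2)$.

### 4.2 One Extra Moment Covers Temperature *Three*

For $k=3$, a typical pair of temperatures needs four moments. The pair $T\in\{1,3\}$ needs only $z_1$, $z_2$ and $(z_1z_2z_3)^{1/3}$. To see this, put $w_j=a_jz_j^{1/3}$ in
$$w_1^3+w_2^3+w_3^3-3w_1w_2w_3=\tfrac12(w_1+w_2+w_3)\sum_{i<j}(w_i-w_j)^2.$$
The left side is a combination of $1$ and the three moments. It has the sign of $a^\top c_{1/3}$ unless all $a_j$ have the same strict sign, and in that case a constant serves instead. Lemma 2.2 and Theorem 3.2(2) give $\nu(\{1,1/3\})=3$.

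### 4.3 Nearby Sources Are *Also* Affected

Suppose that $\mu$ is informative but $\mathbb E(\phi c^\top)a=0$ with $a\neq0$. Replace $\mu$ by $(1-\varepsilon)\mu+\varepsilon\mu'$, where $\mu'$ has the same class proportions. For every square-integrable $f=v^\top\phi$, the Cauchy–Schwarz inequality gives, under the new source,
$$|\mathbb E(f\,a^\top c)|\le\sqrt\varepsilon\,\|a\|_\infty\operatorname{sd}(f).$$
A shift in direction $a$ therefore moves every combination of the moments by only $O(\sqrt\varepsilon)$ standard deviations. The corresponding signal for the calibrated statistic $a^\top c$ stays bounded away from zero.

## 5 Discussion

For identification, ELSA never needs calibration with two classes. With three or more classes, knowing a single temperature achieves what no finite list of fixed moments can.

These are worst-case statements, and they are compatible with the good experimental results of ELSA. For example, BBSE-hard satisfies the rank condition whenever every class has recall above one half.

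Three questions remain open here. We have no lower bound matching Proposition 3.4. We have not settled the case $k=3$ with known source proportions. Finally, we only locate the minimum of $\nu(B)$ over all sets of size $L$ between $\sqrt{2L}$ and $O_k(L^{1-1/k})$.

## References

- Ben-David, S., Eiron, N. and Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3.
- Bostan, A. and Dumas, P. (2010). Wronskians and linear independence. *Amer. Math. Monthly* 117.
- Brownawell, W. D. and Masser, D. W. (1986). Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.* 100.
- Chow, B. T. W. (2022). A semiparametric efficient approach to label shift estimation and quantification. arXiv:2211.04274.
- Cowen-Breen, C., Karangozishvili, E., Varadarajan, N. and Wang, T. (2020). Pattern problems related to the arithmetic Kakeya conjecture. arXiv:2011.07056.
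- Domínguez, M. and Lobato, I. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72.
- Dussap, B., Blanchard, G. and Chérief-Abdellatif, B.-E. (2023). Label shift quantification with robustness guarantees via distribution feature matching. *ECML PKDD*.
- Engler, A. and Prestel, A. (2005). *Valued Fields*. Springer.
- Garg, S., Wu, Y., Balakrishnan, S. and Lipton, Z. (2020). A unified view of label shift estimation. *NeurIPS*.
- Guo, C., Pleiss, G., Sun, Y. and Weinberger, K. (2017). On calibration of modern neural networks. *ICML*.
- Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.
- Lipton, Z., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.
- Maclagan, D. and Sturmfels, B. (2015). *Introduction to Tropical Geometry*. AMS.
- Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Teubner.
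- Shiffman, B. (1995). Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *Enseign. Math.* 41.
- Taylor, M. (1991). *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser.
- Tian, Q., Zhang, X. and Zhao, J. (2023). ELSA: Efficient label shift adaptation through the lens of semiparametric models. *ICML*. arXiv:2305.19123.
- Timorin, V. (2011). Planarizations and maps taking lines to linear webs of conics. arXiv:1108.1612.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Zhang, K., Schölkopf, B., Muandet, K. and Wang, Z. (2013). Domain adaptation under target and conditional shift. *ICML*.

# Appendix

## A Background

A subset of an open set is *residual* if its complement there is meager. We use the following known results.

**(A1)** A Borel map between Euclidean spaces is continuous when restricted to a suitable residual set. A nonmeager Borel set is residual in some nonempty open set. Generic sections of a meager set are meager (the Kuratowski–Ulam theorem). Preimages of meager sets under continuous open maps are meager. See Kechris (1995, §8).

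**(A2)** For $s\ge0$, the Radon transform takes compactly supported functions in the Sobolev space $H^s(\mathbb R^d)$ to $H^{s+(d-1)/2}_{\rm loc}$ on the manifold of hyperplanes (Natterer, 1986, §II.5). A smooth function of finitely many continuous $H^s_{\rm loc}$ functions is in $H^s_{\rm loc}$ (Taylor, 1991, §3.1).

**(A3)** Let $d\ge2$. A continuous injection of a connected open subset of $\mathbb{RP}^d$ into $\mathbb{RP}^d$ that preserves collinearity is projective (Shiffman, 1995).

**(A4)** A real-valued valuation of a field extends to a real-valued valuation of any extension field (Engler and Prestel, 2005, Chapters 2–3).

**(A5)** If real polynomials $f_1,\dots,f_n$ are linearly independent, there are partial derivatives $\partial_i$ of order at most $i-1$ such that the generalized Wronskian $\det(\partial_if_j)$ is nonzero (Bostan and Dumas, 2010).

**(A6)** If a function is analytic and bounded by $C$ in the Bernstein ellipse of parameter $R>1$ around an interval, its degree-$n$ Chebyshev interpolant has uniform error at most $4CR^{-n}/(R-1)$ (Trefethen, 2013, Theorem 8.2).

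## B Proofs

### B.1 Proof of Theorem 2.3

If $k=2$, then $c_1$ is strictly monotone in $z_1$. So $a^\top c$ has the sign of a constant, or of $\pm(z_1-z_1^*)/\gamma^\top z$ for some $z_1^*$. If $c$ is projective, then $a^\top c$ has the sign of $\pm a^\top Az/\gamma^\top z$. Lemma 2.2 applies in both cases.

Now let $k\ge3$ and suppose that $c$ is not projective. By (A3), there are three collinear scores with noncollinear images. By invariance of domain, $c(\Delta)$ is open in $\Delta$. We can therefore extend the triple to $k$ scores with linearly independent images. The uniform law on these scores is informative. The scores themselves are linearly dependent, so every $M(\omega)$ is singular.

Finally, consider the collinear scores proportional to $(1+t,1-t,1,\dots,1)$ for $t=0,\pm\frac12$. Their images under $c_\beta$ are collinear only if $(3/2)^\beta+(1/2)^\beta=2$. Strict convexity or concavity excludes this for $\beta\ne1$. ∎

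### B.2 Proof of Theorem 2.4

Apply the preceding proof with $k-1\ge3$ classes. It gives dependent scores $w^1,\dots,w^{k-1}$ with independent images. The determinant is a nonzero harmonic polynomial in the matrix entries, so it takes both signs near each of its zeros. After perturbing and renormalizing the $w^i$, we may thus assume
$$\det\sum_iw^ic_\beta(w^i)^\top=\det[w^i]\,\det[c_\beta(w^i)]<0.$$

Put mass $(1-\eta)/k$ at a fixed point near each vertex of $\Delta$. Put mass $\eta/(k-1)$ at each point $((1-\tau)w^i,\tau)$. Choose the fixed points close enough to the vertices, and $\eta>0$ small enough, that $\mathbb E(zc^\top)$ is within $\varepsilon$ of $I/k$ and has positive determinant for all $\tau\in(0,1)$. Then the source is informative and $\det M(\mathbf 1)>0$.

The matrix $M(e_k/p_k)$ is a positive multiple of $\mathbb E(zc^\top/z_k)$, whose last row is $p^\top$. Multiply its other rows by $\tau$ and let $\tau\to0$. These rows converge to
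$$\frac{\eta}{k-1}\Big[\sum_iw^ic_\beta(w^i)^\top,\ \ 0\Big],$$
while $p_k$ has a positive limit. Hence $\det M(e_k/p_k)<0$ for small $\tau$. By continuity, $M(\omega^*)$ is singular at some $\omega^*$ strictly between $\mathbf 1$ and $e_k/p_k$.

Take $a\ne0$ with $M(\omega^*)a=0$. Then $p^\top a=\gamma^\top M(\omega^*)a=0$. So $\omega_0=\omega^*+ta$ is a valid weight vector for small $|t|$, and $\omega^*$ solves (2) for it. ∎

### B.3 Proof of Theorem 3.1

We first prove a geometric statement.

**Proposition B.1.** *Let $d\ge2$, let $U\subset\mathbb R^d$ be nonempty and open, and let $\phi:U\to\mathbb R^{r+1}\setminus\{0\}$ be Borel. Suppose that every affine function $\ell$ satisfies*
$$0\notin\operatorname{conv}\{\ell(x)\phi(x):x\in U,\ \ell(x)\ne0\}. \tag{5}$$
*Then there is a homogeneous polynomial map $P:\mathbb R^{d+1}\to\mathbb R^{r+1}$ such that, for generic $x$ in a nonempty open subset of $U$, the polynomial $P(a)^\top\phi(x)$ is nonzero and divisible by $a^\top(x,1)$.*

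*Proof.* **Step 1: reduction.** Choose a subspace $V$ of least dimension $N$ for which $\phi^{-1}(V)$ is nonmeager. By (A1), after shrinking $U$ there is a residual $G_0\subset U$ on which $\phi$ is continuous and $V$-valued. By minimality,
$$v^\top\phi(x)\ne0\ \text{ generically, for each nonzero }v\in V. \tag{6}$$
From now on, orthogonal complements are taken in $V$.

Write points as $x=(u,t)\in\mathbb R^{d-1}\times\mathbb R$ and nonvertical hyperplanes as $\xi=(m,b)$. Call $x$ and $\xi$ *incident* if
$$\ell_\xi(x):=t+b-m^\top u=0.$$
Let $\xi^*$ be the set of points incident to $\xi$. Incidence is symmetric in $x$ and $\xi$, and "dually" means with their roles exchanged.

**Step 2: maximal frames.** A *frame* consists of:

- open sets $X\subset U$ and $\Xi\subset\mathbb R^d$ that contain an incident pair;
- residual sets $G\subset X$ and $G'\subset\Xi$;
- continuous families of subspaces $E(x)\subset V$ for $x\in G$ and $F(\xi)\subset V$ for $\xi\in G'$, of constant dimensions $e,f\ge1$.

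We require that $\phi(x)\in E(x)$ generically, and that $E(x)\perp F(\xi)$ for all incident pairs in $G\times G'$.

We always normalize frames as follows. First shrink $X$ and $\Xi$ so that each element of one is incident to an element of the other. Then discard meager sets so that $G$ is residual in $\xi^*\cap X$ for every $\xi\in G'$, and dually. Countably many alternating applications of the Kuratowski–Ulam theorem achieve this.

For $\xi\in G'$, put
$$R(\xi)=\sum_{x\in G\cap\xi^*}E(x).$$
If $\xi_n\to\xi$ in $G'$, each point of $G\cap\xi^*$ is a limit of points of $G\cap\xi_n^*$. So each vector of $R(\xi)$ is a limit of vectors of $R(\xi_n)$. It follows that the set where $\dim R$ is largest is relatively open in $G'$, and that $R$ is continuous there. This observation does not involve $F$.

To see that frames exist, take $E=\operatorname{span}\phi$ on $G_0$. Let $G'$ consist of the $\xi$ for which $\xi^*$ meets $U$ and $G_0$ is residual in $\xi^*\cap U$. For each such $\xi$, condition (5) and weak separation give a nonzero $v\in V$ with $\ell_\xi\,v^\top\phi\ge0$ on $G_0$. Approaching a point of $G_0\cap\xi^*$ from both sides shows that $v^\top\phi$ vanishes there. Thus $R(\xi)\ne V$, and $F=R^\perp$ gives a frame on the set where $\dim R$ is largest.

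Choose a frame with $e+f$ maximal. Its restrictions to smaller open sets containing an incident pair are also maximal. Since $R^\perp\supset F$ can replace $F$ where $\dim R$ is largest, we obtain:

> **(M)** In every maximal frame, $R=F^\perp$ on a nonempty relatively open subset of $G'$, and dually.

**Step 3: continuity on open sets.** Apply (M), restrict to the resulting open set, and apply the dual of (M). We obtain a point $x_0\in G$, finitely many $\xi_j\in G'$ incident to $x_0$, and finitely many $x_{ij}\in G\cap\xi_j^*$, such that
$$\sum_iE(x_{ij})=F(\xi_j)^\perp,\qquad\sum_jF(\xi_j)=E(x_0)^\perp. \tag{7}$$

We now vary this configuration within the original frame. For $x=(u,t)$ and parameters $\lambda=(m_j,u_{ij})_{i,j}$, define
$$\xi_j(x,\lambda)=(m_j,\ m_j^\top u-t),\qquad x_{ij}(x,\lambda)=(u_{ij},\ t+m_j^\top(u_{ij}-u)).$$
These have the same incidences as before, and they give the configuration in (7) at some $(x_0,\lambda_0)$.

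Choose compact neighborhoods of the summands in (7) on which the sums have dimensions at least $N-f$ and $N-e$, respectively. Then choose a small neighborhood $X_0\times\Lambda_0$ of $(x_0,\lambda_0)$. We require that the configuration stay in $X$ and $\Xi$, and that the values of $E$ and $F$ on it, when defined, stay in those compact neighborhoods.

Let $x_n\in G\cap X_0$ converge to any $x\in X_0$. For fixed $x'=(u',t')$, the map $\lambda\mapsto x_{ij}(x',\lambda)$ is a submersion off the set $\{u_{ij}=u'\}$. This set is nowhere dense because $d\ge2$. By (A1) and the normalization, a generic $\lambda\in\Lambda_0$ therefore satisfies, for all $i,j,n$,
$$x_{ij}(x,\lambda)\in G,\qquad x_{ij}(x_n,\lambda)\in G,\qquad\xi_j(x_n,\lambda)\in G'.$$

Fix such a $\lambda$. Every subsequential limit of $F(\xi_j(x_n,\lambda))$ is orthogonal to $\sum_iE(x_{ij}(x,\lambda))$. This sum has dimension at least $N-f$, so the limit is unique. Call it $F_j$. Every subsequential limit of $E(x_n)$ is in turn orthogonal to $\sum_jF_j$, which has dimension at least $N-e$. Hence $E(x_n)$ converges.

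Thus $E$ extends continuously to $X_0$. Restrict to $X_0$ and argue dually for $F$. Incident pairs from $G\times G'$ are dense among all incident pairs, so orthogonality persists. We now have a maximal frame with $G=X$ and $G'=\Xi$.

**Step 4: smoothness.** Let $\Pi_E$ and $\Pi_F$ be the orthogonal projections onto $E$ and $F$. Suppose that $\Pi_E\in H^s_{\rm loc}(X_s)$ for a dense open $X_s\subset X$, as is true for $s=0$. By (M), applied to restrictions of the frame, a dense set of $\xi_0\in\Xi$ satisfies
$$\sum_{x\in X_s\cap\xi_0^*}E(x)=F(\xi_0)^\perp.$$
For such a $\xi_0$, choose finitely many points that realize this sum. Take a nonnegative $\chi\in C_c^\infty(X_s)$ that is positive at them, and put
$$Q(m,b)=\int(\chi\Pi_E)(u,\ m^\top u-b)\,du.$$

The matrix $Q$ is continuous and positive semidefinite, and it lies in $H^{s+1/2}_{\rm loc}$ by (A2). It annihilates $F(\xi)$ and has rank $N-f$ at $\xi_0$. Hence $\ker Q=F$ near $\xi_0$. There $\Pi_F$ is the spectral projection of $Q$ for a small fixed circle around zero, which is a smooth function of $Q$. By (A2), $\Pi_F$ is in $H^{s+1/2}_{\rm loc}$ on a dense open set.

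Alternate this argument with its dual finitely many times. By Sobolev embedding, we may restrict the frame so that $\Pi_E$ is $C^N$.

**Step 5: rationality.** This step follows the method of Timorin (2011). Let $J_i(\xi,u)$ be spanned by the columns of all $u$-derivatives of $\Pi_E(u,m^\top u-b)$ of order at most $i$. Choose an open set $\Xi_1\times\Omega$ in the domain of this function, with $\Omega$ a ball, on which $J_0,\dots,J_N$ have constant dimensions.

These dimensions lie between $1$ and $N$, so $J_i=J_{i+1}$ for some $i<N$. Then $J_i$ is closed under $u$-derivatives, and hence equals a subspace $J(\xi)$ that does not depend on $u$. For incident pairs with $u\in\Omega$ we have $E(x)\subset J(\xi)\subset F(\xi)^\perp$. Thus $(E,J^\perp)$ is a frame, and maximality gives $J=F^\perp$ on $\Xi_1$.

Fix $u\in\Omega$ and $w\in\mathbb R^{d-1}$. Along a line $\xi+\tau(w,w^\top u)$, the point $(u,m^\top u-b)$ stays fixed. By the chain rule, the vectors spanning $J$ are polynomials in $\tau$ of degree at most $N$. Let $Z$ be a matrix of such vectors that is a basis at one point of the line. Then
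$$\det(Z^\top Z)\,\Pi_J=Z\operatorname{adj}(Z^\top Z)Z^\top$$
along the line, so $\Pi_F$ is rational in $\tau$ of degree at most $D=2N^2$. The directions $(w,w^\top u)$ span $\mathbb R^d$. In suitable linear coordinates, each entry of $\Pi_F$ is therefore continuous on a box and rational of degree at most $D$ in each variable separately.

Any such function $g(\eta,\tau)$ is jointly rational, by induction on the number of variables. Fix $2D+1$ nodes $\tau_l$. The functions $g(\cdot,\tau_l)$ are rational by induction. Consider the linear equations
$$q_1(\eta,\tau_l)=g(\eta,\tau_l)\,q_2(\eta,\tau_l)$$
for polynomials $q_1,q_2$ of degree at most $D$ in $\tau$. There are $2D+2$ unknown coefficients, so there is a nonzero solution over $\mathbb R(\eta)$. Necessarily $q_2\ne0$, and we clear denominators.

For generic $\eta$, write $g(\eta,\cdot)=g_1/g_2$ with degrees at most $D$. The polynomial $q_1g_2-q_2g_1$ has degree at most $2D$ in $\tau$ and vanishes at all the nodes, so it is zero. By continuity, $q_1=gq_2$ on the box.

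**Step 6: conclusion.** Clear denominators in a nonzero column of $\Pi_F$. This gives a nonzero polynomial map $P_0$ with $P_0(\xi)\in F(\xi)$ on an open box.

Consider a generic $x$ in the open set of points of $X$ incident to this box. The polynomial $\xi\mapsto P_0(\xi)^\top\phi(x)$ vanishes on an open piece of the hyperplane $\ell_\xi(x)=0$, so it is divisible by $\ell_\xi(x)$. It is nonzero by (6), applied to a nonzero coefficient of $P_0$. Substituting $m=-(a_1,\dots,a_{d-1})/a_d$ and $b=a_{d+1}/a_d$, and multiplying by a power of $a_d$, gives $P$. ∎

*Proof of Theorem 3.1.* Use the coordinates $x=(c_1,\dots,c_{k-1})/c_k$. They map $O$ homeomorphically onto an open set $U\subset\mathbb R^{k-1}$. Affine functions take the form $\ell=a^\top c/c_k$.

Suppose that (5) fails. Then $\sum_iw_i\ell(x_i)\phi(x_i)=0$ for some $w_i>0$ and some points with $\ell(x_i)\ne0$. The first coordinate of this equation shows that $\ell$ takes both signs. Since $x(\Delta)$ is open and connected, the zero set of $\ell$ in it contains $k-1$ affinely independent points.

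Put unit masses at these points and masses $w_i/c_k$ at the $x_i$, and normalize. The resulting source is informative and satisfies $\mathbb E(\phi c^\top)a=0$, contrary to safety. So (5) holds, and Proposition B.1 gives the first assertion.

For the second assertion, let $h$ be safe for all of $\mathcal C$, and let $f_1,\dots,f_n$ be algebraically independent coordinate functions of maps in $\mathcal C$. Apply the first assertion to these maps in turn, on nested open sets. Let $K\subset\mathbb R$ be the countable field generated by the coefficients of the resulting polynomial maps.

A nonzero analytic function has a nowhere dense zero set. So for generic $z$ in the last open set, the numbers $f_i(z)$ are algebraically independent over $K$. On the other hand, if a linear form divides a nonzero polynomial over a field, then the ratios of its coefficients are algebraic over that field. Since $\sum_jc_j=1$, each $f_i(z)$ is algebraic over $K(h_1(z),\dots,h_r(z))$. Hence $n\le r$. ∎

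### B.4 Proof of Theorem 3.2

Let $\Gamma$ be the countable $\mathbb Q$-vector space of vectors in $(\operatorname{span}_{\mathbb Q}B)^k$ with coordinate sum zero. The monomials $z^\theta$ for $\theta\in\Gamma$ are distinct exponentials in the coordinates $\log(z_j/z_k)$. They are therefore linearly independent.

**Part 1.** Let $\beta$ range over a rational basis chosen from $B$. By this linear independence, the functions $(z_j/z_k)^\beta$ with $j<k$ are algebraically independent. Theorem 3.1 and (3) give the claim.

For parts 2 and 3 we reduce arbitrary moments to monomials. A *relation of degree $D$* is the set $\Sigma\subset\mathbb Z_{\ge0}^k$ of exponents of a nonzero real form of degree $D$ that is divisible by $y_1+\dots+y_k$.

**Lemma B.2.** *Suppose that $r$ moments are safe for all $\beta\in B$. Then there is a set $\Theta\subset\Gamma$ with $|\Theta|\le r+1$ that contains, for each $\beta\in B$, a translate of $\beta\Sigma_\beta$, where $\Sigma_\beta$ is a relation of degree at most $kr^2$.*

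*Proof.* Obtain polynomial maps $P_\beta$ on nested open sets, and a countable field $K$, as above. Fix a generic $z$ in the last open set, so that the numbers $z^\theta$ for $\theta\in\Gamma$ are linearly independent over $K$.

Choose a $\mathbb Q$-linear injection $\iota:\Gamma\to\mathbb R$ and a $\mathbb Q$-linear left inverse $\kappa:\mathbb R\to\Gamma$. The formula
$$\operatorname{val}\Big(\sum_\theta b_\theta z^\theta\Big)=\min\{\iota(\theta):b_\theta\ne0\},\qquad b_\theta\in K,$$
defines a valuation that is trivial on $K$. Extend it to the fraction field, and then to $\mathbb R$ by (A4).

Let $\mathcal V$ be the $K$-span of $1,h_1(z),\dots,h_r(z)$. Nonzero elements with distinct valuations are linearly independent over $K$. So the set
$$\Theta=\kappa\big(\operatorname{val}(\mathcal V\setminus\{0\})\big)$$
has at most $r+1$ points.

Fix $\beta$, put $x_j=(z_j/z_k)^\beta$, and write $P_\beta(a)^\top\phi(z)=\sum_\alpha b_\alpha a^\alpha$ with $b_\alpha\in\mathcal V$. The nonzero form $\sum_\alpha b_\alpha x^{-\alpha}y^\alpha$ vanishes on the hyperplane $\sum_jy_j=0$. Let $\Sigma$ be the set of exponents whose coefficients have the least valuation $v_0$. For $\alpha\in\Sigma$,
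$$\kappa(\operatorname{val}b_\alpha)=\kappa(v_0)+\beta(\alpha-|\alpha|e_k).$$
The degree $|\alpha|$ is constant, so $\Theta$ contains a translate of $\beta\Sigma$.

Divide the form by a coefficient of valuation $v_0$ and pass to the residue field, which has characteristic zero. The monomials $y^\alpha$ with $\alpha\in\Sigma$ are then linearly dependent on the hyperplane over that field, and hence over $\mathbb Q$. Keep a minimal dependent subset and remove its common monomial factor. This gives a relation $\Sigma_\beta$ with $n\le r+1$ terms, of some degree $D$.

On the hyperplane, these $n$ terms sum to zero and any $n-1$ of them are independent. By (A5), $n-1$ of them have a nonzero generalized Wronskian $W$. Up to sign, $W$ does not depend on which term is omitted. Omitting a term that is free of $y_j$ shows that $W$ vanishes along $y_j=0$ to order at least $\sum_{\alpha\in\Sigma_\beta}\alpha_j-\binom{n-1}2$.

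The $y_j$ are pairwise coprime on the hyperplane, because $k\ge3$. Therefore
$$nD-k\binom{n-1}2\le\deg W\le(n-1)D,$$
and $D\le kr^2$. ∎

**Part 2.** Take $\Theta$ from Lemma B.2 and let $n=|\Theta|$. Choose $\lambda\in\mathbb R^k$ with distinct entries such that the numbers $\lambda^\top\theta$, $\theta\in\Theta$, are distinct. Put
$$f_\theta(\tau)=\prod_j(1+\lambda_j\tau)^{T\theta_j},\qquad W(T)=\det\big(f_\theta^{(i)}(0)\big)_{0\le i<n,\ \theta\in\Theta}.$$

The entry $f_\theta^{(i)}(0)$ is a polynomial in $T$ of degree at most $i$. Its coefficient of $T^i$ is $(\lambda^\top\theta)^i$, and it is divisible by $T$ when $i\ge1$. So $W$ has degree $\binom n2$, with a nonzero Vandermonde determinant as leading coefficient, and $T^{n-1}$ divides $W$. Hence $W$ has at most $\binom{n-1}2$ nonzero roots.

Since $k\ge3$ and the $\lambda_j$ are distinct, there are $b_j$, all nonzero, with $\sum_jb_j(1+\lambda_j\tau)=0$ identically. Substitute $y_j=b_j(1+\lambda_j\tau)$ in the form with exponents $\Sigma_\beta$. This gives a linear dependence among the $f_\theta$ at $T=1/\beta$. So $W(1/\beta)=0$ for each $\beta\in B$, and $L\le\binom r2$.

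**Lemma B.3.** *Let $k\ge2$, and let $\Theta\subset\mathbb R^k$ consist of $n$ points with a common coordinate sum $s$. There is a set $\Lambda\subset\mathbb R$ of size at most $(k!-1)n^{k/(k-1)}$ with the following property. If $\beta>0$ and $\Theta$ contains a translate of $\beta\Sigma$ for a relation $\Sigma$ of degree at most $D$, then $i\beta\in\Lambda$ for some integer $1\le i\le D$.*

*Proof.* For $k=2$, a relation has at least two points. We take for $\Lambda$ the differences of first coordinates in $\Theta$.

For $k\ge3$ we use induction. Call a slice $\Theta\cap\{\theta_j=t\}$ *small* if it has at most $n^{(k-2)/(k-1)}$ points, and *large* otherwise. Let $\Lambda$ contain:

- the set given by induction for each small slice, with coordinate $j$ deleted;
- all numbers $s-\sum_jt_j$ for which every slice $\{\theta_j=t_j\}$ is large.

A small slice of size $m$ contributes at most $((k-1)!-1)\,m\,n^{1/(k-1)}$ numbers. There are at most $n^{1/(k-1)}$ large slices in each direction. Thus
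$$|\Lambda|\le\big(k((k-1)!-1)+1\big)n^{k/(k-1)}\le(k!-1)n^{k/(k-1)}.$$

Now suppose that $t+\beta\Sigma\subset\Theta$, where $\Sigma$ is the exponent set of a form $q$. After removing a monomial factor and adjusting $t$, no variable divides $q$. Each restriction $q|_{y_j=0}$ is then nonzero and divisible by the sum of the remaining variables. The corresponding points lie in the slice $\{\theta_j=t_j\}$. If one of these slices is small, induction applies. Otherwise $\beta\deg q=s-\sum_jt_j$ belongs to $\Lambda$. ∎

**Part 3.** Take $r=\nu(B)$ and $D=kr^2$, so that $D\le k^3L^2$ by (3). By the two lemmas, every $\beta\in B$ has a multiple $i\beta$ with $1\le i\le D$ in a set $\Lambda$ of size at most $k!(r+1)^{k/(k-1)}$.

If no two elements of $B$ have a rational ratio, these multiples are distinct. This gives the stated bound, and it covers progressions with $\beta_0/\delta$ irrational.

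Any other progression can be rescaled to integers $n_l=b+ql$ with $\gcd(b,q)=1$. We rescale $\Lambda$ along with it. For $l\ne l'$, the number $\gcd(n_l,n_{l'})$ divides $l-l'$. If $in_l=i'n_{l'}$ with $1\le i,i'\le D$, it follows that $n_l\le DL$, so the common value is at most $D^2L$.

Each element of $\Lambda$ therefore serves at most as many values of $l$ as the largest number of divisors of an integer up to $D^2L$. By the divisor bound, this is $L^{o(1)}$. Hence $r+1\ge L^{1-1/k-o(1)}$, and (4) gives the matching upper bound.

**Part 4.** Choose a nonzero $w$ with coordinate sum zero that is not proportional to a nonzero element of $\Gamma$. The set
$$\mathcal M=\{z\in\Delta:w^\top\log z=0\}$$
is a connected analytic manifold of dimension $k-2\ge2$. The monomials $z^\theta$ for $\theta\in\Gamma$ remain linearly independent on it.

For $c=c_\beta$, put
$$g_j=c_j/p_j-c_k/p_k,\qquad x=(g_1,\dots,g_{k-2})/g_{k-1}.$$
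The map $x$ is the central projection of $c(\mathcal M)=\mathcal M$ from $p$. It is a local chart wherever $g_{k-1}\ne0$ and $\sum_jw_jp_j/c_j\ne0$. By the linear independence of the monomials, these conditions hold on a dense open subset of $\mathcal M$. Affine functions of $x$ have the form $a^\top c/g_{k-1}$ with $a^\top p=0$.

Suppose that (5) fails in a connected chart. There $g_{k-1}$ has constant sign. So there is a nonzero finitely supported positive measure $\mu_0$ on $\{a^\top c\ne0\}$ with $\int\phi\,a^\top c\,d\mu_0=0$. In particular, $\int c\,d\mu_0\in a^\perp$.

Since $c_\beta$ maps onto $\Delta$, we can choose $k-1$ scores whose images form a basis of $a^\perp$ in which $p$ has positive coefficients. For small $\eta>0$, the vector $p-\eta\int c\,d\mu_0$ also has positive coefficients. Add these coefficients, as masses at those scores, to $\eta\mu_0$. The result is an informative source with proportions $p$ and $\mathbb E(\phi c^\top)a=0$, which is a contradiction.

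Proposition B.1 therefore applies on nested charts as $\beta$ ranges over a rational basis chosen from $B$. The functions $g_j/c_k=(z_j/z_k)^\beta/p_j-1/p_k$, for $j<k$, are algebraically independent on $\mathcal M$. So are the $(k-2)\rho$ ratios that form the chart coordinates. The last argument of Section B.3 now gives $r\ge(k-2)\rho$. ∎

### B.5 Proof of Proposition 3.4

Write $c_{\beta,j}=e^{-\beta u_j}/\sum_ie^{-\beta u_i}$, where $u_j=\log(\max_iz_i/z_j)\ge0$. Consider complex $\beta$ with $|\operatorname{Im}\beta|<\operatorname{Re}\beta/\log(2k)$.

One term of the denominator equals $1$. Any other term has positive real part if $|\operatorname{Im}\beta|\,u_i\le1$, and has modulus at most $1/(2k)$ otherwise. So the denominator has real part at least $1/2$. Hence $c_{\beta,j}$ is analytic and bounded by $2$ in this sector, uniformly in $z$.

By (A6), there are $O_{k,I}(\log(1/\sigma))$ nodes $\beta_l\in I$ such that each $c_\beta$ with $\beta\in I$ has an approximation $\tilde c=\sum_l\lambda_l(\beta)c_{\beta_l}$ with $\sup_z\|\tilde c-c_\beta\|_2\le\sigma/2$. Take the coordinates of the $c_{\beta_l}$ as the moments.

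For a unit vector $a$, let $A=\|a^\top c_\beta\|_{L^2(\mu)}\ge\sigma$. Then
$$\mathbb E\{(a^\top\tilde c)(a^\top c_\beta)\}\ge A(A-\sigma/2)>0.$$
Since $a^\top\tilde c$ is a combination of the moments, $\mathbb E(\phi c_\beta^\top)a\ne0$. ∎
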